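\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\hb}{\widehat\beta}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\begin{center}
{\large\bf $L_0$ regularized least squares under a piecewise monotone link:\\
the sharp cost of nonlinearity}\\[1.5ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the model $y=f(X\beta)+\epsilon$, where $X$ is any fixed $n\times p$ matrix, $\beta$ has at most $s$ nonzero coordinates, and the known link $f$ consists of $m$ monotone pieces. We attach to $f$ an index $M\in[2,\infty]$ that measures how fast its oscillation can grow when an interval is slightly enlarged. For $3\le s\le\min(n,p)$, the worst case minimax risk for estimating $f(X\beta)$, in units of the noise variance, is shown to be
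\[
\min\{n,\ s\ln(ep/s)+s\ln\min(M,en/s)\},
\]
up to factors that depend on $m$ alone. The upper bound comes from an oracle inequality for $L_0$ regularized least squares, which needs no smoothness, boundedness or invertibility of $f$, no condition on $X$, and no independence of the errors. Every analytic link on a compact interval has $M<\infty$, and for such links the result sharpens and extends the main theorem of Chi (2009a).
\end{abstract}

\section{Introduction}
For sparse linear regression, $L_0$ regularization is well understood. Whatever the design, its squared prediction error is $O(\sigma^2s\ln(ep/s))$, and this order cannot be improved in general (Birg\'e and Massart 2001, Raskutti et al.\ 2011). Less is known about the model
\begin{equation}\label{model}
y=f(X\beta)+\epsilon,
\end{equation}
in which a known function $f$ on an interval $I$, the link, is applied to each coordinate of $X\beta$.

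Chi (2009a, Theorem 5.2) bounded the $L_2$ error of the $L_0$ regularized least squares (LS) estimator in \eqref{model}. That theorem assumes that $I$ is compact, that $f$ is analytic with slope bounded away from 0, and that the search is confined to supports whose size is limited by the coherence of $X$. Its bound involves all the Taylor coefficients of $f$ and the size of a covering grid. Chi (2009b) gave an $L_1$ analogue.

Later results are mainly of two kinds. The first relies on bounds for the slope. Yang et al.\ (2015) obtained the $L_2$ rate $\sqrt{s\ln p/n}$ when $0<a\le f'\le b$ and the design satisfies a sparse eigenvalue condition; see also Juditsky and Nemirovski (2019) for an approach through strong monotonicity. For canonical exponential linear models with arbitrary design, Abramovich and Grinshtein (2016) bounded the Kullback--Leibler risk by a multiple of $(b/a)s\ln(ep/s)$, where $a$ and $b$ bound the slope of the mean function. Their lower bound carries the factor $a/b$. The second kind relies on Vapnik--Chervonenkis theory. Baraud and Chen (2020) and Chen (2022) allow any monotone link and any design. They use $\rho$-estimators, independent observations and a Hellinger loss, and pay $k\ln(en/k)$ for a model of dimension $k$, however regular the link is. Chardon et al.\ (2026) showed that such a term is unavoidable for the likelihood ratio in logistic regression.

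To our knowledge, it has not been determined how the risk depends on the link. In this article we do so for all piecewise monotone links. The cost of nonlinearity per nonzero coordinate is of order $\ln\min(M,en/s)$, where $M$ is an elementary index of $f$. Thus a ratio of slopes $b/a$ costs at most a term of order $\ln(eb/a)$, and the logistic link on $[-A,A]$ costs at most order $\ln(2+A)$. An analytic link on a compact interval costs a constant, even when it has critical points and is not monotone. The cost stays bounded as $n\to\infty$ exactly when $M<\infty$.

Section \ref{s:prelim} reduces the analysis of the estimator to a condition on local packing numbers and introduces $M$. Section \ref{s:upper} states the packing bound, which is the main new ingredient, and its consequences for the estimator. Section \ref{s:lower} gives the matching lower bound. Apart from that of the reduction, proofs are deferred to Section \ref{s:proofs}.

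\section{Preliminaries}\label{s:prelim}
\subsection{Notation}
The interval $I\subset\R$ has positive length and may be unbounded. The columns of $X$ are $V_1,\ldots,V_p$, the support of $u\in\R^p$ is $\spt(u)$, and $\cD(I)=\{u:Xu\in I^n\}$. We write $\|\cdot\|$ for the Euclidean norm and $B(\zeta,r)$ for the closed ball with center $\zeta$ and radius $r$. Vectors are \emph{$\Delta$-separated} if their pairwise distances exceed $\Delta$. The symbol $|\cdot|$ also denotes the cardinality of a finite set and the length of an interval, and
\[
\osc(f,J)=\sup_{x,x'\in J}|f(x)-f(x')|.
\]
We say that $f$ \emph{has $m$ pieces} if $I$ is a union of at most $m$ intervals, possibly degenerate, on each of which $f$ is nondecreasing or nonincreasing. The letters $c,C$ stand for positive absolute constants, and $C_\eta$ for a constant that depends only on $\eta$. Their values may change from line to line.

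\subsection{Tail assumption on errors}
We observe $y=y^*+\epsilon$, where the fixed vector $y^*$ need not be of the form $f(X\beta)$. As in Chi (2009a), we assume that for some $\sigma>0$,
\begin{equation}\label{tail}
\Pr\{|\langle\epsilon,a\rangle|>t\|a\|\}\le2e^{-t^2/(2\sigma^2)},\qquad a\in\R^n,\ t>0.
\end{equation}
The coordinates of $\epsilon$ may be dependent.

\subsection{Form of the estimator and line of argument}
Let $D\subset\cD(I)$ be nonempty, and let $\pen$ be a nonnegative function with $\pen(0)=0$. Since a minimizer may fail to exist, we take for $\hb$ any point of $D$ at which
\begin{equation}\label{crit}
\|y-f(Xu)\|^2+\pen(|\spt(u)|)
\end{equation}
is within $\sigma^2$ of its infimum over $u\in D$. A measurable choice exists, because for each support size the set of vectors $f(Xu)$ has a countable dense subset. The estimator of Chi (2009a) has $\pen(k)=c_rk$.

For $S\subset\{1,\ldots,p\}$, let $W_S=\{f(Xu):u\in\cD(I),\ \spt(u)\subset S\}$. We work with these sets directly and do not compare their metric with that of the parameters.

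\medskip\noindent{\bf Condition H.} There are $H_1,\ldots,H_p>0$ such that for all $S\ne\emptyset$, $\zeta\in\R^n$, $r>0$ and $\theta\in(0,1]$, every $\theta r$-separated subset of $W_S\cap B(\zeta,r)$ has at most $(e/\theta)^{H_{|S|}}$ points.
\medskip

The next result is a version, under \eqref{tail}, of the model selection argument of Birg\'e and Massart (2001).

\begin{prop}\label{p:basic}
For each $\eta\in(0,1]$ there is $C_\eta$ with the following property. Suppose \eqref{tail} and Condition {\rm H} hold, and
\[
\pen(k)\ge\sigma^2[2(1+\eta)k\ln(ep/k)+C_\eta(k+H_k)],\qquad1\le k\le p.
\]
Then for any $q\in(0,1)$, with probability at least $1-q$,
\begin{equation}\label{oracle}
\|f(X\hb)-y^*\|^2\le C_\eta\Big\{\inf_{u\in D}\big[\|f(Xu)-y^*\|^2+\pen(|\spt(u)|)\big]+\sigma^2\ln\frac4q\Big\}.
\end{equation}
\end{prop}

\begin{proof}
Let $\alpha=\eta/16$. Fix $S$ with $|S|=k\ge1$ and put $\Lambda=2H_k\ln(e/\alpha)+2$. Given $r,x>0$, let $A=(W_S-y^*)\cap B(0,r)$. For $j\ge1$, take a maximal $\alpha^jr$-separated subset of $A$, and let $\pi_ja$ be a point of it nearest to $a\in A$. Put $\pi_0a=0$. As $a$ varies, $\pi_{j+1}a-\pi_ja$ takes at most $e^{(j+1)(\Lambda-2)}$ values. Its norm is at most $r$ if $j=0$, and at most $2\alpha^jr$ otherwise. Apply \eqref{tail} to each value with $t^2=2\sigma^2[x+(j+1)\Lambda]$ and sum over $j$. Since $2\sum_{j\ge1}\alpha^j\sqrt{j+1}\le4\alpha$, with probability at least $1-e^{-x}$,
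\[
|\langle\epsilon,a\rangle|\le(1+4\alpha)\sigma r\sqrt{2(x+\Lambda)}\quad\text{for all }a\in A.
\]

Let $K=(1+4\alpha)^2/(1-2\alpha)$, so that $K\le1+\eta$. For $l=1,2,\ldots$, use the last bound with $r^2=r_l^2:=2K\sigma^2l/\alpha$ and with $x+l$ in place of $x$. Given $a\in W_S-y^*$, take the least $l$ with $\|a\|\le r_l$. With probability at least $1-e^{-x}$, for all such $a$,
\begin{align*}
2|\langle\epsilon,a\rangle|&\le(1-2\alpha)r_l^2+2K\sigma^2(x+l+\Lambda)\\
&\le(1-\alpha)\|a\|^2+2K\sigma^2(x+\Lambda+1/\alpha).
\end{align*}
Take $x=k\ln(ep/k)+k+\ln(4/q)$. As $\binom pk\le(ep/k)^k$, the exceptional probabilities sum over $S\neq\emptyset$ to at most $q/4$. The single point $u=0$, if it lies in $\cD(I)$, is handled by \eqref{tail} with $t^2=2\sigma^2\ln(4/q)$. Write $a_u=f(Xu)-y^*$. With probability at least $1-q$, we then have for all $u\in\cD(I)$,
\[
2|\langle\epsilon,a_u\rangle|\le(1-\alpha)\|a_u\|^2+\pen(|\spt(u)|)+4\sigma^2\ln(4/q).
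\]
By the definition of $\hb$, for $u\in D$,
\[
\|a_{\hb}\|^2+\pen(|\spt(\hb)|)\le\|a_u\|^2+\pen(|\spt(u)|)+2\langle\epsilon,a_{\hb}-a_u\rangle+\sigma^2.
\]
Together these give $\alpha\|a_{\hb}\|^2\le2\|a_u\|^2+2\pen(|\spt(u)|)+9\sigma^2\ln(4/q)$.
\end{proof}

\subsection{The index of a link}
Call a number $M_0\ge2$ \emph{admissible} for $f$ if, for all compact intervals $J\subset J'\subset I$,
\begin{equation}\label{adm}
|J'|\le(1+1/M_0)|J|\quad\Longrightarrow\quad\osc(f,J')\le M_0\osc(f,J).
\end{equation}
Any number larger than an admissible one is admissible. The \emph{index} $M=M(f,I)$ is the infimum of the admissible numbers, and $M=\infty$ if there is none. It is unchanged by invertible affine transformations of the argument or the values of $f$. By iterating \eqref{adm}, one sees that $M<\infty$ if and only if doubling an interval within $I$ multiplies the oscillation by at most a constant. For increasing $f$, this is the quasisymmetry condition of Beurling and Ahlfors (1956). The use of the same $M_0$ on both sides of \eqref{adm} is what makes our bounds sharp.

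\begin{prop}\label{p:index}
\leavevmode
\begin{enumerate}
\item[(1)] If $f$ has finitely many pieces and $M<\infty$, then $f$ is continuous.
\item[(2)] If all difference quotients of $f$ lie in $[a,b]$, with $a>0$, then $M\le1+\sqrt{b/a}$. For $f(x)=\max(ax,bx)$ on $\R$, also $M\ge\sqrt{b/a}$.
\item[(3)] If $f$ is a polynomial, or if $I$ is compact and $f$ is analytic in a neighborhood of $I$, then $f$ has finitely many pieces and $M<\infty$.
\item[(4)] For $f(x)=e^x/(1+e^x)$ on $[-A,A]$, we have $\sqrt{A/2}\le M\le7+2A$.
\end{enumerate}
\end{prop}

On $\R$, the logistic function, $e^x$, $\max(x,0)$ and the sign function all have $M=\infty$.

\section{Least squares regression}\label{s:upper}
\subsection{Setup and main results}
Suppose $f$ has $m$ pieces and index $M\le\infty$. For integers $d\ge1$, let
\[
\Gamma_d=\min\big\{m\ln(mM),\ \ln[m(2+n/d)]\big\}.
\]

\begin{theorem}\label{t:pack}
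Let $E$ be a linear subspace of $\R^n$ of dimension at most $d$. Let $\zeta\in\R^n$, $r>0$ and $\theta\in(0,1]$. If $N$ points of $f(E\cap I^n)\cap B(\zeta,r)$ are $\theta r$-separated, then
\[
\ln N\le Cd\,[\Gamma_d+\ln(1/\theta)].
\]
\end{theorem}

Since $\Gamma_k\ge\ln2$, Condition H holds for every design with $H_k=Ck\Gamma_k$. Proposition \ref{p:basic} therefore gives the following.

\begin{theorem}\label{t:main}
Let $X$ be any matrix and $D$ any nonempty subset of $\cD(I)$, and assume \eqref{tail}. Fix $\eta\in(0,1]$ and let
\begin{equation}\label{pen}
\pen(k)\ge\sigma^2k\,[2(1+\eta)\ln(ep/k)+C_\eta\Gamma_k],\qquad1\le k\le p.
\end{equation}
Then for any $q\in(0,1)$, \eqref{oracle} holds with probability at least $1-q$. In particular, let $y^*=f(X\beta)$ with $\beta\in D$ and $s=|\spt(\beta)|\ge1$, and take equality in \eqref{pen} with $\eta=1$. Then with probability at least $1-q$,
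\begin{equation}\label{rate}
\|f(X\hb)-f(X\beta)\|^2\le C\sigma^2\big[s\ln(ep/s)+s\Gamma_s+\ln(4/q)\big].
\end{equation}
\end{theorem}

As $\Gamma_k\le\Gamma_1$, the linear penalty $c_rk$ satisfies \eqref{pen} once $c_r\ge\sigma^2[2(1+\eta)\ln(ep)+C_\eta\Gamma_1]$.

\subsection{Comments}
First, we compare with Chi (2009a). If $f$ is analytic on a compact $I$, then by Proposition \ref{p:index}(3), $\Gamma_s$ is bounded by a constant that depends only on $f$ and $I$. Hence \eqref{rate} is the rate of linear regression, for all $n$, $p$ and $X$. To recover $\beta$ itself, some identifiability is needed. It is enough to assume Condition H2 of that paper, namely $\|f(Xu)-f(X\beta)\|^2\ge c_2n\|u-\beta\|^2$ for $u\in D$. Then \eqref{rate} gives
\begin{equation}\label{l2}
\|\hb-\beta\|\le C\sigma\sqrt{\frac{s\ln(ep/s)+s\Gamma_s+\ln(4/q)}{c_2n}}.
\end{equation}
Now adopt all the hypotheses of Chi's Theorem 5.2, with coherence parameter $\nu\in(0,1)$. Let $a=\min_I|f'|$ and $b=\max_I|f'|$, let $\|V_j\|=\sqrt n$ for all $j$, and let $h/2$ be the bound on the support sizes in $D$. Proposition 4.1 there provides a $c_2$ between $a^2\nu$ and $2a^2\nu$. For fixed $q$, that theorem with the explicit constants of Proposition 5.5 there, and \eqref{l2}, give bounds of order
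\[
\text{at least}\quad\frac{\sigma b}{a^2\nu}\sqrt{\frac{hs\ln p}{n}}
\qquad\text{and at most}\quad
\frac{\sigma}{a\sqrt\nu}\sqrt{\frac{s[\ln(ep/s)+\ln(b/a)]}{n}},
\]
respectively. The factor $\sqrt h$, which is at least $\sqrt{2s}$, disappears, as do the higher derivatives of $f$ and the higher norms of the columns. The factor $b/a$ becomes an additive logarithm.

Second, suppose $p\ge n$. Then $\Gamma_s\le\ln(3mp/s)$, so every piecewise monotone link, even an unbounded or discontinuous one, admits the linear rate. In this range a finite index gives something more: the link does not affect the leading term of the penalty, and $c_r=(2+o(1))\sigma^2\ln(ep)$ is approached by letting $\eta$ be small. The constant 2 cannot be lowered. Indeed, for the identity link and design, Gaussian noise, $\beta=0$ and $c_r=2\gamma\sigma^2\ln p$ with $0<\gamma<1$, the minimizer of \eqref{crit} is hard thresholding and keeps $p^{1-\gamma-o(1)}$ coordinates on average.

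Finally, the second term in $\Gamma_d$ comes from counting cells of hyperplane arrangements, which is a familiar method; see Pollard (1984) and, for piecewise linear links, Gajjar and Musco (2020). The substance of Theorem \ref{t:pack} is the first term, which is free of $n$ and logarithmic in $M$. Related covering problems were studied by Jambulapati et al.\ (2023), by means of generalized Lewis weights and under symmetry and growth conditions that are not assumed here.

\subsection{Logistic regression with binary noise}
In the last example of Chi (2009a), independent binary responses have means $f((X\beta)_i)$, where $f(t)=(p_{01}+p_{11}e^t)/(1+e^t)$ and $p_{01}\ne p_{11}$ are known probabilities. Here \eqref{tail} holds with $\sigma=1$, and $f$ is an affine image of the logistic function. Let $I=[-A,A]$. By Proposition \ref{p:index}(4), for every design, with probability at least $1-q$,
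\[
\|f(X\hb)-f(X\beta)\|^2\le C\big[s\ln(ep/s)+s\ln(2+\min(A,n/s))+\ln(4/q)\big].
\]
This remains valid for $I=\R$, with $A=\infty$. By contrast, the ratio of the extreme slopes is $\cosh^2(A/2)$, so any bound proportional to it grows exponentially in $A$.

\section{The minimax rate}\label{s:lower}
\subsection{Setup and main result}
Let $\epsilon\sim N(0,\sigma^2\mathrm{Id})$ in \eqref{model}, and define
\[
\mathcal R=\sup_{X\in\R^{n\times p},\ \sigma>0}\ \inf_{\widehat y}\ \sup_{\beta\in\cD(I),\ |\spt(\beta)|\le s}\ \sigma^{-2}\,\E\|\widehat y-f(X\beta)\|^2.
\]
The infimum is over all estimators, which may depend on $f$, $X$, $\sigma$ and $s$. Note that $f$ is held fixed.

\begin{theorem}\label{t:minimax}
Let $f$ be nonconstant, with $m$ pieces and index $M$. Let $3\le s\le\min(n,p)$ and
\[
\Psi=\min\Big\{n,\ s\ln\frac{ep}s+s\ln\min\Big(M,\frac{en}s\Big)\Big\}.
\]
Then $c\Psi\le\mathcal R\le Cm\ln(em)\,\Psi$. The lower bound holds for every nonconstant $f$, piecewise monotone or not.
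\end{theorem}

\subsection{Comments}
For monotone links, the theorem determines $\mathcal R$ up to absolute constants. With Proposition \ref{p:index}, it shows that the terms $\ln(b/a)$ and $\ln A$ found above cannot be improved for prediction under Gaussian noise. For any piecewise monotone link, it gives a dichotomy. With $p$ and $s$ fixed and $n\to\infty$, $\mathcal R$ stays bounded if $M<\infty$ and is of order $s\ln n$ if $M=\infty$. No intermediate growth occurs.

The theorem concerns the least favorable design and noise level. We do not claim that \eqref{rate} is sharp for each design, or that the term $s\Gamma_s$ is needed in \eqref{l2}. Nor do we address the computation of $\hb$.

One may ask whether the factor $m$ is an artifact of the proof. Taking $p=s$ in the next result shows that it is necessary, up to powers of $\ln m$.

\begin{prop}\label{p:pieces}
For each integer $l\ge2$ there is a link with $m=4l$ pieces and $M\le Cm^3$, such that $\mathcal R\ge csm$ whenever $3\le s\le p$ and $n\ge2^ls$.
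\end{prop}

\section{Technical details}\label{s:proofs}
\subsection{Preliminary results}
If $f$ is continuous with $m$ pieces, then its total variation on a compact interval $J$ lies between $\osc(f,J)$ and $m\osc(f,J)$. This will be used several times.

\begin{proof}[Proof of Proposition \ref{p:index}]
(1) Let $M_0$ be admissible, and let $x\in I$ not be the left endpoint of $I$. For small $t>0$, $f$ is monotone on $[x-t,x)$. Apply \eqref{adm} to $J=[x-t,x-t/(M_0+1)]$ and $J'=[x-t,x]$. It shows that $f$ is bounded on $J'$, so $f$ has a finite left limit at $x$. Hence $\osc(f,J)\to0$ as $t\to0$, and so does $\osc(f,J')$. Right continuity is proved in the same way.

(2) If $|J'|\le(1+1/M_0)|J|$, then $\osc(f,J')\le[1+b/(aM_0)]\osc(f,J)$. So $1+\sqrt{b/a}$ is admissible. For $\max(ax,bx)$, \eqref{adm} with $J=[-1,0]$ and $J'=[-1,1/M_0]$ gives $b/M_0\le aM_0$.

(3) We may assume $f$ is nonconstant. In both cases $f'=Pg$ on $I$, where $P$ is a nonzero polynomial, $g$ is continuous, and $|g|$ is bounded away from 0 and $\infty$. Thus $f$ has finitely many pieces. By the equivalence of norms on polynomials of bounded degree and an affine change of variable, the integral of $|P|$ over the concentric triple of any interval $J$ is at most $K\int_J|P|$, where $K$ depends only on the degree. So if $J\subset J'\subset I$ and $|J'|\le2|J|$, then
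\[
\osc(f,J')\le mK\,\frac{\sup|g|}{\inf|g|}\,\osc(f,J).
\]

(4) Let $M_0=7+2A$ and let $J,J'$ satisfy the premise of \eqref{adm}. Each component of $J'\setminus J$ has length at most $\min(1,|J|)$, and a shift by that length carries it into $J$. As $|(\ln f')'|\le1$, we get $\osc(f,J')\le(1+2e)\osc(f,J)\le M_0\osc(f,J)$. For the lower bound we may assume $A\ge2$. If $M_0$ is admissible, take $J=[-A,-A/(M_0+1)]$ and $J'=[-A,0]$. Then $1/4\le M_0e^{-A/(M_0+1)}$, so $A\le(M_0+1)\ln(4M_0)\le2M_0^2$.
\end{proof}

Until the end of Section \ref{ss:multi}, $E$ is a subspace of dimension at most $d$, $T$ is a finite subset of $E\cap I^n$, and $\theta\in(0,1]$. We assume $|T|\ge2$, since all the bounds are trivial otherwise. For $h\in[0,\infty)^n$ and $a\in\R^n$, let $[a]_h$ be the vector obtained by clipping each $a_i$ to $[-h_i,h_i]$. The next lemma is Dudley's random sampling argument, in the form given by Pollard (1984, Chapter II).

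\begin{lemma}\label{l:env}
Let $f$ have $m$ pieces. Suppose the vectors $[f(v)-\zeta]_h$, $v\in T$, are $\Delta$-separated and $\|h\|\le K\Delta$, where $K\ge1$. Then $|T|\le(52mK^2)^{2d}$.
\end{lemma}

\begin{proof}
Draw $i$ with probability $h_i^2/\|h\|^2$, draw $t$ uniformly from $(-h_i,h_i)$, and ask whether $f(v_i)-\zeta_i>t$. Two points of $T$, with clipped vectors $a$ and $a'$, give different answers with probability
\[
\sum_i\frac{h_i|a_i-a_i'|}{2\|h\|^2}\ge\frac{\|a-a'\|^2}{4\|h\|^2}\ge\frac1{4K^2}.
\]
By the union bound, some $k=\lceil8K^2\ln|T|\rceil$ questions distinguish all points of $T$. Each set $\{x:f(x)>\zeta_i+t\}$ is a union of at most $m$ intervals. So on $T$, the answers are determined by the signs of $2mk$ affine functions that vanish nowhere on $T$. Since $L$ hyperplanes cut $\R^d$ into at most $\sum_{j\le d}\binom Lj\le[e(1+L/d)]^d$ cells, the number $x=|T|^{1/d}$ satisfies
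\[
x\le e(1+2m+16mK^2\ln x)\le19e\,mK^2\sqrt x.
\]
Thus $x\le(52mK^2)^2$.
\end{proof}

\begin{lemma}\label{l:n}
Let $f$ have $m$ pieces. If the vectors $f(v)$, $v\in T$, are $\theta r$-separated and lie in $B(\zeta,r)$, then $\ln|T|\le Cd\ln[m(2+n/d)/\theta]$.
\end{lemma}

\begin{proof}
Classify $v\in T$ by the integers $k_i=\lfloor\sqrt d\,|f(v_i)-\zeta_i|/r\rfloor$. As $\sum k_i\le\sum k_i^2\le d$, there are at most $\binom{n+d}d\le[e(1+n/d)]^d$ classes. Within a class, clipping at $h_i=(k_i+1)r/\sqrt d$ has no effect, and $\|h\|\le(1+\sqrt{n/d})r$. Apply Lemma \ref{l:env} to each class, with $K=(1+\sqrt{n/d})/\theta$.
\end{proof}

\subsection{The case of a single monotone piece}
To remove $n$, we shall find an envelope $h$, of norm $O(Mr/\theta)$, that nearly contains a sizable part of the packing. It will come from a random polytope, through the following fact.

\begin{lemma}\label{l:poly}
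Let $P\subset\R^d$ be the intersection of a compact convex polytope with finitely many closed half-spaces $U_j$, and suppose $\vol P>0$. Let $P_j$ be the same intersection with $U_j$ omitted, and let $\kappa_j=1-\vol P/\vol P_j$. Then $\sum_j\kappa_j\le2d$.
\end{lemma}

\begin{proof}
Consider only those $j$ with $\kappa_j>0$. Write $U_j=\{z:\langle w_j,z\rangle\le t_j\}$ with $\|w_j\|=1$. The sets $P\cap\partial U_j$ are distinct facets of $P$. Let $\phi_j$ be their $(d-1)$-dimensional volumes, and let $\ell_j$ be the distance from the centroid of $P$ to $\partial U_j$. Cutting $P$ into pyramids with apex at the centroid gives $\sum_j\phi_j\ell_j\le d\vol P$.

Let $g$ be the density of $\langle w_j,z\rangle$ for $z$ uniform on $P_j$, so that $g(t_j)=\phi_j/\vol P_j$. By the Brunn--Minkowski inequality, $g$ is log-concave. Hence $g(x)g(t_j+t)\le g(t_j)g(x+t)$ for $x\le t_j$ and $t\ge0$. Integration over $t\ge0$ yields $g(x)\kappa_j\le g(t_j)$. Therefore, for $z$ uniform on $P$, the nonnegative variable $t_j-\langle w_j,z\rangle$ has density at most $\phi_j/(\kappa_j\vol P)$. Its mean is $\ell_j$. A nonnegative variable with density at most $b$ has mean at least $1/(2b)$, so $\phi_j\ell_j\ge\kappa_j\vol P/2$. Now sum over $j$.
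\end{proof}

The next proof borrows three devices. Random constraints that a given point survives with probability $e^{-O(d)}$ go back to Clarkson and Shor (1989). Exponential variables were used by Andoni (2017) to turn a sum of powers into a maximum. Shrinking a convex set toward a point, at a cost exponential in $d$, is as in Blum and Kalai (1999).

\begin{lemma}\label{l:mono}
Let $I$ be compact, let $F:I\to\R$ be continuous and nondecreasing, and let $M_0$ be admissible for $F$. Let $o\in E\cap I^n$. If the vectors $F(v)$, $v\in T$, are $\theta r$-separated and lie in $B(F(o),r)$, then $|T|\le(CM_0/\theta)^{8d}$.
\end{lemma}

\begin{proof}
Write $a(z)=F(z)-F(o)$. Volumes are taken in the affine hull of the polytope $E\cap I^n$, whose dimension is between 1 and $d$, and $\avg_P$ denotes the average over a set $P$.

\emph{Step 1: a polytope on which $a$ is small on average.} Let $g_1,\ldots,g_{2n}$ be the functions $\max(\pm a_i,0)^2$, so that $\sum_jg_j=\|a\|^2$. Let $\tau_j$ be independent exponential variables with rate $\lambda=d/r^2$, and let
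\[
P=\{z\in E\cap I^n:\ g_j(z)\le\tau_j\text{ for all }j\}.
\]
Since $F$ is continuous and monotone, each constraint is either vacuous or given by a closed half-space, and $P$ contains a neighborhood of $o$ in $E\cap I^n$. Thus Lemma \ref{l:poly} applies, and we use its notation $P_j$, $\kappa_j$.

Fix $v\in T$. The event $\{v\in P\}$ has probability $e^{-\lambda\|a(v)\|^2}\ge e^{-d}$. Given this event, the variables $\tau_j-g_j(v)$ are again independent exponentials with rate $\lambda$. Fix $j$, condition further on all $\tau_{j'}$ with $j'\ne j$, and let $G(t)$ be the fraction of the volume of $P_j$ on which $g_j\le t$. Then $\kappa_j=1-G(\tau_j)$ and
\[
\avg_Pg_j=\int_0^{\tau_j}\Big[1-\frac{G(t)}{G(\tau_j)}\Big]dt\le g_j(v)+\int_{g_j(v)}^{\tau_j}[1-G(t)]\,dt.
\]
The conditional expectation of the last integral is $\int_0^\infty e^{-\lambda t}[1-G(g_j(v)+t)]\,dt$, which is also that of $\kappa_j/\lambda$. Summing over $j$ and using Lemma \ref{l:poly},
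\[
\E\big[\avg_P\|a\|^2\ \big|\ v\in P\big]\le r^2+2d/\lambda=3r^2.
\]
By Markov's inequality, with probability at least $e^{-d}/2$, both $v\in P$ and $\avg_P\|a\|^2\le6r^2$. Summing over $v\in T$, we can fix a realization of $P$ such that
\[
\avg_P\|a\|^2\le6r^2,\qquad|T\cap P|\ge e^{-d}|T|/2.
\]

\emph{Step 2: a point shared by many shrunken copies.} Let $\rho_i=(\avg_Pa_i^2)^{1/2}$, so that $\|\rho\|\le\sqrt6\,r$. For $z\in P$, let $\mathcal B(z)=\{i:|a_i(z)|>8\rho_i/\theta\}$. For $z$ uniform on $P$, each $i$ belongs to $\mathcal B(z)$ with probability at most $\theta^2/64$. For $v\in T\cap P$, let $Z_v$ be the set of $z\in P$ such that
\begin{equation}\label{good}
\|a(z)\|^2\le24r^2,\qquad\sum_{i\in\mathcal B(z)}a_i(v)^2\le\theta^2r^2/16.
\end{equation}
Each inequality fails on at most a quarter of $P$, so $\vol Z_v\ge\frac12\vol P$. Put $\delta=1/(M_0+1)$. By convexity, $(1-\delta)v+\delta Z_v$ is a subset of $P$, and its volume is at least $\frac12\delta^d\vol P$. Hence there are $w\in P$ and $T'\subset T\cap P$, with $|T'|\ge\frac12\delta^d|T\cap P|$, such that $w\in(1-\delta)v+\delta Z_v$ for all $v\in T'$.

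\emph{Step 3: a common envelope.} Let $v\in T'$ and write $w=(1-\delta)v+\delta z$ with $z\in Z_v$. By monotonicity, $a_i(w)$ lies between $a_i(v)$ and $a_i(z)$, so $\|a(w)\|^2\le25r^2$. Also $|v_i-z_i|=(1+1/M_0)|w_i-z_i|$. So \eqref{adm} gives $|a_i(v)-a_i(z)|\le M_0|a_i(w)-a_i(z)|$. For $i\notin\mathcal B(z)$, it follows that
\[
|a_i(v)|\le h_i:=M_0|a_i(w)|+8(M_0+1)\rho_i/\theta.
\]
The vector $h$ is the same for all $v\in T'$, and $\|h\|\le35M_0r/\theta$. By \eqref{good}, $\|a(v)-[a(v)]_h\|\le\theta r/4$. So the vectors $[a(v)]_h$, $v\in T'$, are $\theta r/2$-separated. Lemma \ref{l:env}, with $m=1$ and $K=70M_0/\theta^2$, now yields
\[
|T|\le4e^d(M_0+1)^d|T'|\le4e^d(M_0+1)^d(52K^2)^{2d}\le(CM_0/\theta)^{8d}.\qedhere
\]
\end{proof}

\subsection{The case of multiple pieces}\label{ss:multi}
When $f$ is not monotone, each coordinate of $f(v)$ can be near a prescribed value in up to $m$ ways. The next lemma shows that the number of essentially different combinations on a subspace is bounded independently of $n$.

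\begin{lemma}\label{l:split}
Let $I$ be compact, let $f$ be continuous with $m$ pieces, and let $M_0$ be admissible for $f$. Suppose $|f(v_i)-\zeta_i|\le\rho_i$ for all $v\in T$ and all $i$. Then $T$ can be divided into at most
\[
Q=[1+4m(M_0+1)]^{(m-1)d}
\]
classes, each contained in a product of intervals $\prod_iJ_i$ with $\osc(f,J_i)\le2(M_0+1)^{m-1}\rho_i$.
\end{lemma}

\begin{proof}
The closed set $\{x\in I:|f(x)-\zeta_i|\le\rho_i\}$ has at most $m$ components. Call the convex hull of $k$ consecutive components a \emph{block} of order $k$ for coordinate $i$. Call it \emph{tame} if it satisfies the stated bound on the oscillation. Blocks of order 1 are tame.

Let $\gamma=1/[m(M_0+1)]$. We claim that a block $J$ that is not tame has a gap, between two consecutive components, longer than $\gamma|J|$. Suppose not. Then its longest component has length at least $(1/m-\gamma)|J|=M_0\gamma|J|$. Start from this component, on which the oscillation is at most $2\rho_i$, and repeatedly adjoin a neighboring gap and the component beyond it. By \eqref{adm}, each step turns a bound $\omega\ge2\rho_i$ on the oscillation into $M_0\omega+2\rho_i\le(M_0+1)\omega$. We reach $J$ in at most $m-1$ steps, so $J$ is tame, a contradiction.

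Suppose a class lies in a product of blocks $\prod_iJ_i$, not all tame. Consider the seminorm $\max|v_i|/|J_i|$ on $E$, where the maximum is over the blocks that are not tame. The class has diameter at most 1 in this seminorm. By the usual comparison of volumes, it can be divided into at most $(1+4/\gamma)^d$ subclasses of diameter at most $\gamma$. For each $J_i$ that is not tame, the $i$th coordinates of the points of a subclass all lie on one side of the long gap. For that subclass, $J_i$ can thus be replaced by a block of smaller order. Starting from $T$ and the blocks of maximal order, at most $m-1$ such rounds make all blocks tame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pack}]
Let $T\subset E\cap I^n$ consist of one preimage of each of the $N$ points. In view of Lemma \ref{l:n}, it remains to show that $\ln|T|\le Cd[m\ln(mM)+\ln(1/\theta)]$ when $M<\infty$. In that case $f$ is continuous and $M_0=2M$ is admissible. Since $T$ is finite, we may take $I$ compact.

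Let $F(x)$ be the total variation of $f$ on $[\min I,x]$. Then $F$ is continuous and nondecreasing, and $\osc(f,J)\le\osc(F,J)\le m\osc(f,J)$. Hence $mM_0$ is admissible for $F$, and the vectors $F(v)$, $v\in T$, are $\theta r$-separated. We need to cover them by few balls. With $Q$ as in Lemma \ref{l:split}, put
\[
\lambda=d/r^2,\qquad L=2m(M_0+1)^{m-1},\qquad R^2=L^2\lambda^{-1}\ln(2Qe^{2d}).
\]
Let $T_0\subset T$ be maximal such that the vectors $F(v)$, $v\in T_0$, are $R$-separated.

Take independent exponential variables $\tau_1,\ldots,\tau_n$ with rate $\lambda$. Let $T_\tau$ be the set of $v\in T_0$ with $|f(v_i)-\zeta_i|\le\sqrt{\tau_i}$ for all $i$. Then $\E|T_\tau|\ge e^{-d}|T_0|$. Let $Y$ be the number of ordered pairs $(v,v')\in T_0^2$ such that $|F(v_i)-F(v_i')|\le L\sqrt{\tau_i}$ for all $i$. Apply Lemma \ref{l:split} to $T_\tau$. Every pair within a class is counted in $Y$, so $Y\ge|T_\tau|^2/Q$ by the Cauchy--Schwarz inequality. On the other hand, a pair is counted with probability $\exp(-\lambda\|F(v)-F(v')\|^2/L^2)$, which is at most $e^{-2d}/(2Q)$ if $v\ne v'$. Therefore
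\[
\frac{e^{-2d}|T_0|^2}{Q}\le\E Y\le|T_0|+\frac{e^{-2d}|T_0|^2}{2Q},
\]
and so $|T_0|\le2Qe^{2d}$.

By maximality, the balls $B(F(o),R)$, $o\in T_0$, cover $F(T)$. Note that $R\ge r$. Apply Lemma \ref{l:mono} in each ball, with $R$, $\theta r/R$ and $mM_0$ in place of $r$, $\theta$ and $M_0$. This gives
\[
|T|\le2Qe^{2d}\Big(\frac{CmM_0R}{\theta r}\Big)^{8d}.
\]
As $\ln Q\le Cdm\ln(mM)$ and $\ln(R/r)\le Cm\ln(mM)$, the result follows.
\end{proof}

\subsection{Proofs for the minimax rate}
We use independent blocks, each hiding one of $k$ alternatives, as Liu and Scarlett (2019) do for generative models. Fano's inequality, Pinsker's inequality and the Varshamov--Gilbert argument can be found in Tsybakov (2009, Chapter 2).

\begin{lemma}\label{l:fano}
Let $X_0$ be an $n_0\times p_0$ matrix, and let $v^j=X_0u^j\in I^{n_0}$, $1\le j\le k$, where $k\ge2$ and $|\spt(u^j)|\le s_0$. Suppose the pairwise distances of the $f(v^j)$ lie in $[\Delta,2\Delta]$, with $\Delta>0$. If $b$ is a positive integer with $bn_0\le n$, $bp_0\le p$ and $bs_0\le s$, then $\mathcal R\ge b\ln k/640$.
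\end{lemma}

\begin{proof}
Form the block diagonal matrix with $b$ copies of $X_0$. Let $g=\lfloor n/(bn_0)\rfloor$. Repeat each row $g$ or $g+1$ times to get $n$ rows, and append arbitrary columns, with coefficient 0, to get $p$ columns. Draw the coefficients of the blocks independently and uniformly from $\{u^1,\ldots,u^k\}$. In each block, the squared distances between the $k$ possible mean vectors lie in $[g\Delta^2,8g\Delta^2]$.

Take $\sigma^2=32g\Delta^2/\ln k$, so that the Kullback--Leibler divergences within a block are at most $(\ln k)/8$. The other blocks carry no information on the index of a given block. By Fano's inequality if $k\ge3$, and Pinsker's if $k=2$, every guess of this index is wrong with probability at least $1/5$. Apply this to the index of the mean vector nearest to $\widehat y$ in the block. The expected squared error in each block is then at least $g\Delta^2/20=\sigma^2\ln k/640$.
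\end{proof}

The condition on distances holds, in particular, if $n_0=k\ge4$ and for some $t\in\R$ and $\Delta>0$,
\begin{equation}\label{spike}
|f(v^j_j)-t|=\Delta,\qquad|f(v^j_i)-t|\le2\Delta/k^2\quad(i\ne j).
\end{equation}
Indeed, for $j\ne j'$, two coordinates of $f(v^j)-f(v^{j'})$ then have modulus in $[7\Delta/8,9\Delta/8]$, and the others have modulus at most $4\Delta/k^2$.

\begin{proof}[Proof of Theorem \ref{t:minimax}]
The estimator $\widehat y=y$ shows that $\mathcal R\le n$. Both $k\ln(ep/k)$ and $k\Gamma_k$ are nondecreasing in $k\le p$. So integrating the tail bound \eqref{oracle}, with equality in \eqref{pen} and $\eta=1$, gives $\mathcal R\le Cs[\ln(ep/s)+\Gamma_s]$. Since $\Gamma_s\le Cm\ln(em)\ln\min(M,en/s)$, the upper bound follows. For the lower bound, it suffices to prove
\begin{align}
\mathcal R&\ge c\min\{n,s\ln(ep/s)\},\label{low1}\\
\mathcal R&\ge cs\ln\min(M,en/s).\label{low2}
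\end{align}

For \eqref{low1}, choose $x_0,x_1\in I$ with $f(x_0)\ne f(x_1)$, and take $b=s$, $s_0=1$ in Lemma \ref{l:fano}. The choice $X_0=(1)$, $u^1=x_0$, $u^2=x_1$ gives $\mathcal R\ge cs$, which settles the case $p<2s$. Otherwise, let $n_0=\lfloor n/s\rfloor$. By Hoeffding's inequality and greedy selection, $\{x_0,x_1\}^{n_0}$ contains at least $e^{n_0/8}$ vectors that pairwise differ in at least $n_0/4$ coordinates. Use $k=\min(\lfloor p/s\rfloor,\lceil e^{n_0/8}\rceil)\ge2$ of them as the columns of $X_0$, and let the $u^j$ be the standard basis vectors. Lemma \ref{l:fano} gives \eqref{low1}.

For \eqref{low2}, let $k$ be the largest integer with $k\le n/s$ and $k^2<M$. Then $\min(M,en/s)\le e(k+1)^2$. If $k<4$, the bound $\mathcal R\ge cs$ is enough, so let $k\ge4$. As $k^2$ is not admissible, there are compact intervals $J\subset J'\subset I$ with
\[
|J'|\le(1+k^{-2})|J|,\qquad\osc(f,J')>k^2\osc(f,J).
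\]
Let $t$ be any value of $f$ on $J$. There is $x^*\in J'$ with $\Delta:=|f(x^*)-t|>k^2\osc(f,J)/2$, and necessarily $x^*\notin J$. Let $x'$ be the endpoint of $J$ farthest from $x^*$. We isolate one coordinate at a time by a quadratic; polynomial designs serve a similar purpose for the logistic likelihood in Chardon et al.\ (2026). Put
\[
v^j_i=x^*+(x'-x^*)(i-j)^2/k^2,\qquad1\le i,j\le k.
\]
The distance from $x^*$ to $J$ is at most $|J|/k^2\le|x'-x^*|/k^2$. So $v^j_i\in J$ for $i\ne j$, and \eqref{spike} holds. All the $v^j$ lie in the span of the three vectors $(1)_i$, $(i)_i$ and $(i^2)_i$. Lemma \ref{l:fano}, with $p_0=s_0=3$ and $b=\lfloor s/3\rfloor$, gives $\mathcal R\ge cs\ln k$, and hence \eqref{low2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pieces}]
Let $k=2^l$, $A=2k^2$, $I=[-2A^l,2A^l]$ and
\[
f(x)=\min_{1\le j\le l}\big|\ln(1+|x|)-\ln(1+A^j)\big|.
\]
Then $f$ is continuous with $4l$ pieces, and its total variation on an interval $J$ is $\chi(J)=\int_Jdx/(1+|x|)$. Let $J\subset J'\subset I$ with $|J'|\le3|J|/2$, and put $z=1+\max_{x\in J}|x|$. If $|J|\le z/3$, then $1+|x|\ge z/2$ on $J'$, so $\chi(J')\le3\chi(J)$. Otherwise $\chi(J)\ge1/3$, while $\chi(J')\le\chi(I)\le Cl^2$. In both cases $\osc(f,J')\le Cl^3\osc(f,J)$. Thus $M\le Cm^3$.

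Let $x_1,\ldots,x_k$ be the numbers $\sum_{g=1}^l\omega_gA^g$ with $\omega\in\{0,1\}^l$, and put $v^j_i=x_j-x_i\in I$. Then $f(v^j_j)=\Delta:=\ln(1+A)\ge1$. For $i\ne j$, let $g$ be the highest position at which the digits of $x_i$ and $x_j$ differ. Then $|v^j_i|$ is within $2A^{g-1}$ of $A^g$, so $0\le f(v^j_i)\le4/A\le2\Delta/k^2$. Hence \eqref{spike} holds with $t=0$. The $v^j$ lie in the span of $(1)_i$ and $(x_i)_i$. Lemma \ref{l:fano}, with $p_0=s_0=2$ and $b=\lfloor s/2\rfloor$, gives $\mathcal R\ge csl$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory} 62. arXiv:1409.8491.

Andoni, A. (2017). High frequency moments via max-stability. \emph{Proc. IEEE ICASSP}.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

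Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. \emph{Acta Math.} 96.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning} 35.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

Chi, Z. (2009a). $L_0$ regularized estimation for nonlinear models that have sparse underlying linear structures. arXiv:0910.2517.

Chi, Z. (2009b). On $\ell_1$-regularized estimation for nonlinear models that have sparse underlying linear structures. arXiv:0911.4899.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.

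Gajjar, A. and Musco, C. (2020). Subspace embeddings under nonlinear transformations. arXiv:2010.02264.

Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2023). Sparsifying generalized linear models. arXiv:2311.18145.

Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. arXiv:1903.07349.

Liu, Z. and Scarlett, J. (2019). Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.

Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv:1511.04514.
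\par\endgroup
\end{document}
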